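# Single-Pass Learning with Group VSAs Takes Logarithmically Many Bits per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector symbolic architecture (VSA) learns in a single pass by bundling the hypervectors of each class into a prototype. Yu et al. (2022) gave a task that binary hyperdimensional computing (HDC) cannot learn this way and that more expressive group VSAs can. We determine how far such improvements can go. Consider balanced tasks on $n$ inputs that have a constant likelihood-ratio margin, inverse-polynomial probabilities, and no input of probability above $\theta$ in any class. For fixed $\theta<1/2$, a group VSA needs $\Omega(\theta\log n)$ bits per coordinate for one encoding to learn all these tasks, whatever its dimension. A VSA built from a binary linear code matches this bound, although it expresses exactly the same similarity matrices as binary HDC. For fixed $\theta>1/2$ and large $n$, no VSA succeeds. The cost below $1/2$ is due to binding: without a group structure, $\log\log n+O(1)$ bits suffice.

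## 1 Introduction

Hyperdimensional computing represents data by long vectors of low-precision symbols (Kanerva, 2009). Its simplest learning rule bundles the examples of each class and assigns a query to the most similar bundle. The rule reads each example once and treats all coordinates in parallel.

Yu et al. (2022) showed that this rule has limits that no increase in dimension removes. Their Statement 4.1 gives a three-input task that binary HDC cannot learn, and that any VSA expressing a certain $3\times3$ similarity matrix can learn. They introduced *group VSAs* to express more matrices with a few bits per coordinate. This leaves open whether some group VSA makes bundling Bayes optimal in general, how many bits it would need, and whether expressivity is the resource that matters.

We answer these questions. Call an encoding *$\theta$-universal* if it learns every task of the kind described in the abstract (Definition 1). Logarithms are to base 2. We prove four results.

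- **A lower bound for every group VSA.** If a VSA with $q$ symbols and similarity of rank $d$ has a $\theta$-universal encoding of $n$ inputs, with $\theta\le1/2$, then $\min(q,7^d)\ge 2^{-17}\theta n^{\theta/20}$. Hence binary HDC, the standard cyclic VSAs of all orders, and the unit-cycle VSA all fail for large $n$.
- **A matching construction.** For $\theta$ bounded away from $1/2$ from below, $O(\theta\log n+\log\log n)$ bits per coordinate and polynomial dimension suffice. No expressivity beyond that of binary HDC is needed.
- **A threshold at one half.** No VSA has a $\theta$-universal encoding when $\theta>1/2+C\log n/\sqrt n$, where $C$ is an absolute constant.
- **A separation of learning from expressivity.** If the encoding may depend on the task, as in Yu et al., then every balanced task with unique Bayes labels is learned by some finite Abelian VSA. The unit-cycle VSA, which is at least as expressive as each of these, fails on an explicit task.

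## 2 Related Work

**Theory of bundling.** The closest result is Statement 4.1 of Yu et al. (2022), which concerns one task. Thomas et al. (2021) study which classifiers hyperdimensional encodings support. Dewulf et al. (2023) observe that binarized class means can classify poorly, and propose other estimators. Clarkson et al. (2023) bound the dimension needed to store and query sets. We know of no earlier upper or lower bound on the precision at which bundling becomes Bayes optimal.

**Scoring rules.** A bundle maximizes expected similarity, so it defines a proper scoring rule (Savage, 1971; Gneiting and Raftery, 2007). Under regularity assumptions, the logarithm is essentially the only proper score that depends on the probability of the observed outcome alone (Shuford et al., 1966; Bernardo, 1979). Lemma 5.2 is a coarse quantitative relative of that fact. Lemma 6.2 uses the representation of proper scores as mixtures of threshold decisions (Schervish, 1989). Lemma 5.3 uses localization in the manner of empirical risk minimization (Koltchinskii, 2006). The new question is which scores a group can realize by bundling.

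**Codes.** Raviv (2024) uses codewords as hypervectors, with bundling by addition, to recover the factors of a representation. Here a whole code serves as the alphabet of one coordinate. Our code comes from a Gilbert–Varshamov argument and resembles the locally dense codes of Dumer et al. (2003).

## 3 Background on Group VSAs

**Symbols and similarity.** Following Yu et al., a group VSA consists of a group $G$, whose product is *binding*, and a similarity $S(g,h)=\langle\psi(g),\psi(h)\rangle$. The $\psi(g)$ are unit vectors that span $\mathbb R^d$ and have mean zero. Binding preserves similarity:
$$S(fg,fh)=S(gf,hf)=S(g,h).$$
We call $d$ the *rank* and write $q=|G|$, which may be infinite. A coordinate takes $\log q$ bits.

**Bundling.** A bundle of $a_1,\dots,a_k\in G$ is a maximizer of $\sum_i S(g,a_i)$ over $g\in G$. Our results hold for every tie-breaking rule. On hypervectors in $G^D$, bundling acts coordinatewise and similarity is averaged over coordinates.

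**Examples.** Binary HDC has $G=\{\pm1\}$ and rank 1. The unit-cycle VSA (FHRR) has the complex unit circle as $G$, with $S(g,h)=\operatorname{Re}(\bar gh)$ and rank 2. The standard cyclic VSAs are its finite subgroups. A VSA *expresses* a matrix if that matrix is a limit of similarity matrices of hypervectors.

**Learning.** A *task* consists of distributions $P_1,\dots,P_K$ on $[n]$, one for each of $K\ge2$ equally likely labels. We assume balanced labels because bundling ignores class sizes. The *Bayes label* of $x$ maximizes $P_y(x)$. Given an encoding $\phi:[n]\to G^D$ and $N$ independent examples, the prototype $c_y$ is the bundle of the encoded examples with label $y$.

The encoding *learns* the task if the following holds with probability tending to 1 as $N\to\infty$: at every input $x$ of positive probability, the Bayes label is the unique maximizer of $S(c_y,\phi(x))$.

We write $u_A$ for the uniform distribution on $A$, and $u_x$ for the point mass at $x$. For a function $f$ on $[n]$, we write $f(A)$ for its average over $A$.

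## 4 Expressivity and the Learning of a Single Task

Yu et al. say that a VSA learns a task if some encoding does. In this sense no task defeats all VSAs.

**Statement 4.1.** *Every task with unique Bayes labels is learned by some encoding in some finite Abelian group VSA.*

Their Statement 6.2 shows that the unit-cycle VSA expresses everything a finite Abelian VSA expresses. It nevertheless cannot learn everything that such VSAs learn.

**Statement 4.2.** *No encoding in the unit-cycle VSA learns the task with inputs $\mathbb Z/3$ and the six classes*
$$P_a=\tfrac{24}{25}u_a+\tfrac1{25}u_{a+1},\qquad P'_a=\tfrac{23}{24}u_a+\tfrac1{48}(u_{a+1}+u_{a-1}),\qquad a\in\mathbb Z/3 .$$

The encoding in Statement 4.1 is built from the Bayes classifier itself. A single-pass learner has to choose its encoding before it sees the data, so from now on we require one encoding for many tasks.

**Definition 1.** Let $0<\theta,\gamma\le1$. A task is *$(\theta,\gamma)$-regular* if, at every input $x$ of positive probability, the largest of the numbers $P_y(x)$ lies in $[n^{-2},\theta]$ and is at least $1+\gamma$ times each of the others. An encoding is *$(\theta,\gamma)$-universal* if it learns every such task, for every $K$. We say *$\theta$-universal* when $\gamma=1$.

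## 5 The Limits of Bundling

**Theorem 5.1.** *Let $\theta\le1/2$ and $n\ge2$. If a group VSA with $q$ symbols and rank $d$ has a $\theta$-universal encoding of $n$ inputs, in any dimension, then*
$$\min(q,7^d)\ \ge\ 2^{-17}\,\theta\, n^{\theta/20}.$$

The proof compares how much bundling overfits small and large sets. Define
$$F(\mu)=\sup_{c\in G^D}\sum_x\mu(x)S(c,\phi(x)),\qquad U_k=\mathbb E_{|A|=k}F(u_A),\qquad \Gamma_k=U_k-U_n,$$
where $A$ is a uniformly random $k$-subset of $[n]$. A universal encoding must score inputs roughly by their log-likelihood. Each doubling of $k$ therefore changes $U_k$ by no more than a constant times the last few doublings do.

**Lemma 5.2.** *Let $m,n$ be powers of two with $\max(4,2/\theta)\le m\le n/16$. Every $\theta$-universal encoding satisfies*
$$0<\Gamma_m\le 15\log n\cdot\Gamma_{n/8}.$$

In a small group, however, overfitting is concentrated on small sets.

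**Lemma 5.3.** *Let $\kappa=\min(q,7^d)$ and $M=2^{14}m\kappa$, and let $n\ge mM$ be a multiple of 8. Every encoding satisfies*
$$\Gamma_{n/8}\le \frac{M^{m+1}}{40\sqrt n}\,\Gamma_m .$$

There are two reasons for this. A random $m$-set often consists of nearly aligned symbols, and bundling then overfits it. Also, if moving a prototype by $g$ helps slightly on a large set, then moving it by a power of $g$ helps substantially on small sets. The second reason depends on binding.

**Limits due to heavy inputs.** When one input can carry most of a class, more symbols do not help.

**Theorem 5.4.** *There is an absolute constant $C$ such that no group VSA has a $\theta$-universal encoding of $n\ge2$ inputs when $\theta>\frac12+C\frac{\log n}{\sqrt n}$.*

## 6 Encoding Hypervectors via Linear Codes

**Theorem 6.1.** *Let $\theta<1/2$, $0<\gamma\le1$ and $n\ge2$. There is a VSA on a group $\mathbb F_2^k$, with*
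$$k=O\!\left(\frac{\theta\log n+\log\log(4n)+\log(1/\gamma)}{(1/2-\theta)^2}\right),$$
*that has a $(\theta,\gamma)$-universal encoding of $n$ inputs in dimension $(n/\gamma)^{O(1)}$. It expresses exactly the same matrices as binary HDC.*

Theorems 5.1 and 6.1 together determine the optimal precision.

**Corollary.** *Fix $\theta_0<1/2$. For large $n$ and $80\log\log n/\log n\le\theta\le\theta_0$, the least number of bits per coordinate that permits a $\theta$-universal encoding is $\Theta(\theta\log n)$.*

The task in Statement 4.1 of Yu et al. is regular for suitable $\theta<1/2$ and $\gamma>0$. So Theorem 6.1 also shows that expressing their matrix is not necessary for learning their task.

### 6.1 Log-likelihoods from threshold bits

Let $\eta=\gamma/8$ and $t_j=\eta n^{-2}(1+\eta)^j$. Let $J$ be least with $t_J\ge1/2$, so that $J=O(\gamma^{-1}\log(n/\gamma))$.

A *threshold pattern* for $\mu$ consists of bits $b(i,j)$, for $i\in[n]$ and $0\le j<J$, with $b(i,j)=1$ if $\mu(i)>t_j$ and $b(i,j)=0$ if $\mu(i)<t_j$. Its score is
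$$\Lambda_\mu(x)=\sum_{i,j}b(i,j)\,\big(\mathbb 1\{x=i\}-t_j\big).$$

**Lemma 6.2.** *Suppose that $\mu$ and $\nu$ have all masses at most $1/2$, and that $\mu(x)\ge(1+\eta)^4\max(\nu(x),t_0)$. Then $\Lambda_\mu(x)\ge\Lambda_\nu(x)+1$ for any threshold patterns.*

### 6.2 Constructing a VSA from a code

It remains to make bundling compute threshold bits. We use a code in which every sufficiently spread mixture of certain codewords decodes to zero. Write $|c|$ for Hamming weight.

**Lemma 6.3.** *For $0<\delta\le1/12$ and an integer $t\ge2$, there are a linear code $\mathcal C\subseteq\mathbb F_2^\ell$, with $\ell=O(\delta^{-2}\log t)$, and a set $T$ of $t$ nonzero codewords with the following property. For every distribution $p$ on $T$ with masses at most $\frac12-2\delta$, and every nonzero $c\in\mathcal C$,*
$$\sum_{a\in T}p(a)\big(|a+c|-|a|\big)\ge\delta .$$

Take any $w:T\to[-1,1]$. Extend it by $w(0)=|T|$, and by zero on the rest of $\mathcal C$. Let $\lambda=\delta/(3|T|)$. On $G=\mathcal C\times\mathbb F_2\times\mathbb F_2$, define
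$$\Phi(c,z,z')=(-1)^{z'}\big[\ell+1-|c|+\lambda(-1)^zw(c)\big],\qquad S(g,h)=\frac{\Phi(g+h)}{\Phi(0)}. \tag{1}$$

**Lemma 6.4.** *Equation (1) defines a group VSA that expresses exactly the same matrices as binary HDC. Suppose that symbols $(a,0,0)$ occur with frequencies $p$ as in Lemma 6.3. Then every bundle has the form $(0,z,0)$, where $z=0$ if $\sum_a p(a)w(a)>0$ and $z=1$ if this sum is negative.*

The code holds the bundle in place, and the bit $z$ records the sign of an arbitrary weighted vote.

### 6.3 Bundling without binding

Suppose we keep the similarity and bundling axioms but allow any finite set of unit vectors as the symbols.

**Statement 6.5.** *Without the group requirement, $6J$ symbols and dimension $nJ$ suffice for a $(\theta,\gamma)$-universal encoding, for every $\theta<1/2$.*

For fixed $\theta$ and $\gamma$, binding thus raises the number of symbols from $O(\log n)$ to $n^{\Theta(1)}$.

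## 7 Discussion

Our lower bounds concern exact Bayes optimality, the criterion used by Yu et al. We do not prove that every encoding below the bound loses a constant amount of accuracy. The bounds are asymptotic, and the constants are not optimized. The case $\theta=1/2$ remains open, as does the exact order when $\theta$ is much smaller than $\log\log n/\log n$. We also do not know whether a VSA with the product property of Yu et al. can match Theorem 6.1.

## 8 Conclusion

Expressible similarity matrices do not determine what a VSA learns by bundling. For fixed $\theta<1/2$, one encoding can learn all regular tasks with only binary expressivity, and the precision this takes is $\Theta(\log n)$ bits per coordinate. For fixed $\theta>1/2$, no precision is enough once $n$ is large.

## A Proofs of the Statements, Lemmas and Theorems

We use four standard facts.

- **(F1)** If $Z$ is a sum of independent variables in $[0,b]$, then $\Pr[Z\ge t]\le(e\,\mathbb EZ/t)^{t/b}$ for $t>0$.
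- **(F2)** A distribution with masses at most $1/m$ is a convex combination of the $u_A$ with $|A|=m$. If all $n$ masses lie in $(0,1/m)$, then all coefficients can be taken positive.
- **(F3)** The mean of $k$ samples drawn without replacement from $n$ values of variance $\sigma^2$ has variance $\frac{n-k}{k(n-1)}\sigma^2$.
- **(F4)** A graph with $v$ vertices and $E$ edges has an independent set of size at least $v^2/(v+2E)$ (Turán).

### Proof of Statement 4.1

We first build, for each $t\in(0,1/2)$, a cyclic group VSA with a symbol $a$ that has *threshold $t$*. This means that, when $a$ has frequency $s$ and $0$ has frequency $1-s$, the symbol $0$ is the unique bundle for $s<t$ and is not a bundle for $s>t$.

On $\mathbb Z/q$ with $4\mid q$, take $a=q/4$ and, for $\alpha\in[0,1]$,
$$S(g,0)=(1-\alpha)\cos\frac{2\pi g}q+\alpha\,\frac{q\mathbb 1\{g=0\}-1}{q-1}.$$
This is a convex combination of nontrivial characters, so it defines a VSA. Put $L(g)=1-S(g,0)$, which is positive for $g\ne0$. A symbol $g$ beats $0$ exactly when $(1-s)L(g)+sL(a-g)<sL(a)$. Hence the reciprocal of the threshold is
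$$\max_{g\ne0}\frac{L(g)+L(a)-L(a-g)}{L(g)}.$$
This is continuous in $\alpha$. It equals 2 at $\alpha=1$, and is at least $1+\cot(\pi/q)$ at $\alpha=0$, as $g=1$ shows. So for large $q$ some $\alpha$ gives threshold $t$.

Two observations will be needed. A symbol that beats $0$ is strictly more similar to $a$ than $0$ is. Also, the map $g\mapsto a-g$ exchanges the roles of $0$ and $a$.

Let $R_y$ be the set of inputs with Bayes label $y$. For each nonempty $R_y$, choose $t_y\neq1/2$ with
$$\max_{z\ne y}P_z(R_y)<t_y<P_y(R_y).$$
We create one coordinate for $y$. The following claims hold with probability tending to 1.

- If $t_y<1/2$, use threshold $t_y$, and encode $R_y$ by $a$ and all other inputs by $0$. Every class except $y$ bundles to $0$, while the bundle of $y$ beats $0$. So $y$ is strictly ahead on $R_y$, and each $z\ne y$ has similarity 1 on $R_z$.
- If $t_y>1/2$, use threshold $1-t_y$, and encode $R_y$ by $0$ and all other inputs by $a$. Only $y$ bundles to $0$, so it is strictly ahead on $R_y$. If $z\ne y$ and $t_z\ge t_y$, then $P_z(R_y)\le1-P_z(R_z)<1-t_y$. So $z$ bundles to $a$ and has similarity 1 on $R_z$.

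Order these coordinates by increasing $t_y$. On $R_y$, class $y$ has the maximum possible similarity in every earlier coordinate. In its own coordinate it leads by at least a fixed positive amount, because there are finitely many symbols. Repeat each coordinate sufficiently many more times than all later ones together. Then $y$ wins on $R_y$.

To work in a single VSA, take the direct product of the cyclic groups with the averaged similarity, and put $0$ in the unused factors of each coordinate. ∎

### Proof of Statement 4.2

The Bayes label of $a$ is that of $P_a$, since $24/25>23/24$. All class means are nonzero, so the prototypes converge to the normalized means.

Consider one coordinate, with symbols $z_0,z_1,z_2$, and let $s_a=\operatorname{Im}(z_{a+1}\bar z_a)$. Let $\alpha_a$ and $\alpha'_a$ be the angles between $z_a$ and the means of $P_a$ and $P_a'$.

After multiplication by $\bar z_a$, the first mean has modulus at most 1 and imaginary part $s_a/25$. The second has real part at least $22/24$ and imaginary part $(s_a-s_{a-1})/48$. Therefore
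$$1-\cos\alpha_a\ge\tfrac12\sin^2\alpha_a\ge\frac{s_a^2}{2\cdot25^2},\qquad 1-\cos\alpha'_a\le\tfrac12\tan^2\alpha_a'\le\frac{(s_a-s_{a-1})^2}{2\cdot44^2}.$$
Now $\sum_a(s_a-s_{a-1})^2\le3\sum_as_a^2$ and $3/44^2<1/25^2$. Sum over $a$ and over coordinates. If any $s_a$ is nonzero, some input $a$ is strictly more similar to the limiting prototype of $P'_a$ than to that of $P_a$.

Otherwise the three symbols in each coordinate agree up to sign. Then, with probability tending to 1, both prototypes equal $\phi(a)$, and they tie. ∎

### Proof of Lemma 5.2

**Scores.** In a two-class task, the law of the prototype $\hat c$ of a class depends only on its distribution $\mu$ and on $N$. Define
$$s_\mu(x)=\lim_N\mathbb E\,S(\hat c,\phi(x)),$$
along a subsequence common to the finitely many distributions we use. Then
$$\langle\mu,s_\nu\rangle\le F(\mu)=\langle\mu,s_\mu\rangle. \tag{2}$$
The inequality follows from the definition of $F$. The equality holds because $\hat c$ is optimal for the empirical distribution, which converges to $\mu$, and $|S|\le1$.

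If $(\mu,\nu)$ is a $(\theta,1)$-regular task, universality gives
$$s_\mu(x)\ge s_\nu(x)\quad\text{whenever }\mu(x)>\nu(x). \tag{3}$$

**Upper bound.** Let $k$ be a power of two with $m/4\le k\le n/64$. Choose random disjoint sets $A,B$ of sizes $k$ and $n/4$, and put
$$\mu=\tfrac1{16}u_A+\tfrac{15}{16}u_B,\qquad \nu=\tfrac12u_A+\tfrac12u_B .$$
Choose random supersets $A',A''$ of $A$, disjoint from $B$, of sizes $4k$ and $8k$. Choose a random $B'\subset B$ of size $n/8$.

Each pair in the table is a $(\theta,1)$-regular task. Indeed, at each input of positive probability, the larger mass lies in $[1/n,2/m]$ and is at least twice the smaller. Applying (3) on the indicated set and averaging gives the last column.

| Pair | Set | Consequence |
|---|---|---|
| $\nu,\ u_{A'}$ | $A$ | $\mathbb E s_\nu(A)\ge U_{4k}$ |
| $u_{A''},\ \mu$ | $A$ | $\mathbb E s_\mu(A)\le U_{8k}$ |
| $u_{B'},\ \mu$ | $B'$ | $\mathbb E s_\mu(B)\le U_{n/8}$ |
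| $\nu,\ u_{[n]}$ | $B$ | $\mathbb E s_\nu(B)\ge U_n$ |

For example, $A$ is a uniform $k$-subset of $A'$ given $A'$, so $\mathbb Es_{u_{A'}}(A)=\mathbb EF(u_{A'})=U_{4k}$.

By (2), $s_\nu(A)-s_\mu(A)\le15\,(s_\mu(B)-s_\nu(B))$. Taking expectations gives $U_{4k}-U_{8k}\le15\,\Gamma_{n/8}$. Summing over $k$ gives
$$\Gamma_m\le\big(1+15\log\tfrac n{8m}\big)\Gamma_{n/8}\le15\log n\cdot\Gamma_{n/8}.$$

**Positivity.** Let $c^*$ be a bundle of all $n$ inputs, and put $Y_c(x)=S(c,\phi(x))-S(c^*,\phi(x))$. Then
$$\Gamma_k=\mathbb E_{|A|=k}\max_cY_c(A),$$
and each maximum is nonnegative.

Suppose that $\Gamma_m=0$. Then $Y_c(A)\le0$ for every $c$ and every $m$-set $A$. Let $c$ be a bundle for an empirical distribution $\hat\mu$ with all masses in $(0,1/m)$. Since $\langle\hat\mu,Y_c\rangle\ge0$, (F2) forces $Y_c(A)=0$ for every $m$-set. Hence $Y_c\equiv0$.

Take the regular task whose two classes put masses $\frac4{3n}$ and $\frac2{3n}$ on the two halves of $[n]$, in opposite orders. With probability tending to 1, the two prototypes tie at every input. This contradicts universality. ∎

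### Proof of Lemma 5.3

Each $\Gamma_k$ is the average of its values on single coordinates, so assume $D=1$ and write $a_x=\phi(x)$. After binding all the $a_x$ with a fixed element, we may assume that the identity $1$ is a bundle of all $n$ symbols. Define
$$v_g=\psi(g)-\psi(1),\qquad \rho(g)=\|v_g\|,\qquad B_g(x)=\langle v_g,v_{a_x}\rangle,$$
$$Y_g(x)=S(g,a_x)-S(1,a_x)=B_g(x)-\tfrac12\rho(g)^2 .$$
Then $Y_g([n])\le0$ and $\Gamma_k=\mathbb E_{|A|=k}\max_gY_g(A)$.

**Step 1: binding bounds the second moments.** Fix $g$ with $\rho=\rho(g)>0$. For any symbol $a$ and integer $j$, invariance gives
$$S(g^{j+1},a)-2S(g^j,a)+S(g^{j-1},a)=\big\langle\psi(g^{j+1})-\psi(g^j),\ \psi(a)-\psi(ga)\big\rangle .$$
Both vectors on the right have norm $\rho$, by left and right invariance respectively. So the right side is at least $-\rho^2$.

For a set $A$, the function
$$j\mapsto Y_{g^j}(A)-jB_g(A)+\tfrac12j^2\rho^2$$
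is therefore convex on $\mathbb Z$. It vanishes at $0$ and $1$, so it is nonnegative. Taking $j$ nearest to $B_g(A)/\rho^2$ gives
$$\max_hY_h(A)\ge\frac{B_g(A)^2}{2\rho^2}-\frac{\rho^2}8 .$$
Average over $m$-sets. Since $m\le n/2$, (F3) gives $\mathbb EB_g(A)^2\ge\frac1{2m}\mathbb E_xB_g(x)^2$, where $x$ is uniform on $[n]$. Thus
$$\mathbb E_xB_g(x)^2\le4m\rho^2\Gamma_m+\tfrac12m\rho^4\le5m\max\big(\rho(g)^2,\Gamma_m\big)^2. \tag{4}$$
The bound is trivial when $\rho(g)=0$.

**Step 2: most symbols are near the identity.** Let $\beta=2^{-13}/m$, and let $r$ be the $\lceil\beta n\rceil$-th largest of the numbers $\rho(a_x)$. At most $\beta n$ inputs have $\rho(a_x)>r$. We claim that
$$r^2\le4M^m\Gamma_m. \tag{5}$$

Assume $r>0$. Partition the symbols with $v_g\ne0$ into at most $\kappa$ cells, so that within a cell the vectors $v_g$ have pairwise cosines at least $3/4$. Singletons give at most $q$ cells. Covering the unit sphere by $7^d$ balls of radius $1/3$ gives at most $7^d$ cells.

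Some cell contains the symbols of at least $\beta n/\kappa\ge2m$ inputs with $\rho(a_x)\ge r$. A random $m$-set $A$ consists of such inputs with probability at least $(\beta/2\kappa)^m=M^{-m}$. On this event, let $g$ be a symbol $a_x$, $x\in A$, of least $\rho$. Then
$$Y_g(A)\ge\tfrac34\rho(g)^2-\tfrac12\rho(g)^2\ge r^2/4.$$
Since $\max_gY_g(A)\ge0$ always, this proves (5).

**Step 3: bundles of large sets are near the identity.** Let $R=(64M^m\Gamma_m)^{1/2}$, so that $R\ge4r$ and $R^2\ge\Gamma_m$. Suppose that $\rho=\rho(g)>R$ and $|A|=n/8$. Split the inputs according to whether $\rho(a_x)\le r$. By Cauchy–Schwarz and (4),
$$B_g(A)\le\rho r+\frac8n\sum_{x:\,\rho(a_x)>r}|B_g(x)|\le\frac{\rho^2}4+8\sqrt{5m\beta}\,\rho^2<\frac{\rho^2}2 .$$
So $Y_g(A)<0$. Hence every bundle $g$ of $A$ has $\rho(g)\le R$.

**Step 4: large sets fluctuate little.** For a random $A$ of size $n/8$, let $\xi$ be the mean of $\psi(a_x)$ over $A$ minus its mean over $[n]$. Let $\Sigma=\mathbb E\xi\xi^{\top}$, with pseudoinverse $\Sigma^+$. Since $Y_g([n])\le0$,
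$$Y_g(A)\le\langle v_g,\xi\rangle\le(v_g^\top\Sigma v_g)^{1/2}(\xi^\top\Sigma^+\xi)^{1/2}.$$
For $\rho(g)\le R$, (F3) and (4) give $v_g^\top\Sigma v_g\le40mR^4/n$. Also $\mathbb E\,\xi^\top\Sigma^+\xi\le d\le\kappa$. By Step 3,
$$\Gamma_{n/8}\le\sqrt{40m\kappa/n}\;R^2=\frac{64\sqrt{40m\kappa}}{\sqrt n}M^m\Gamma_m\le\frac{M^{m+1}}{40\sqrt n}\Gamma_m. \qquad∎$$

### Proof of Theorem 5.1

Let $m$ be the least power of two with $m\ge2/\theta$, so that $4\le m<4/\theta$. Let $M=2^{14}m\kappa$. We claim that
$$\sqrt n\le M^{m+1}\log n.$$
This is clear if $n<M^2$. Otherwise restrict the encoding to $n'$ inputs, where $n'$ is the largest power of two not exceeding $n$. The restriction is still $\theta$-universal, and $n'\ge mM$. Lemmas 5.2 and 5.3 give $\sqrt{n'}\le\frac38M^{m+1}\log n'$, which implies the claim.

Since $\log n\le3n^{1/4}$ and $5\le m+1\le5/\theta$, we obtain $M\ge n^{\theta/20}/2$. Hence $\kappa\ge2^{-17}\theta n^{\theta/20}$. ∎

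### Proof of Theorem 5.4

By restricting the inputs, decreasing $\theta$ and enlarging $C$, we may assume that $n\ge256$ is a power of two and $1/2<\theta\le3/4$. Suppose that $\phi$ is $\theta$-universal.

Represent each hypervector by the unit vector obtained by concatenating its $\psi$-images and dividing by $\sqrt D$. Let $v_x$ represent $\phi(x)$. Let $\bar v$ be the mean of the $v_x$, and put $\sigma^2=\mathbb E_x\|v_x-\bar v\|^2=1-\|\bar v\|^2$.

For a random $A$ of size $n/8$, let $\bar v_A$ be its mean, let $c_A$ represent a bundle of $A$, and put $\xi=\bar v_A-\bar v$. The vector $c_A$ is at least as close to $\bar v_A$ as every $v_x$ is, so $\mathbb E\|c_A-\bar v_A\|^2\le\sigma^2$. By (F3), $\mathbb E\|\xi\|^2\le8\sigma^2/n\le\sigma^2$. Since $U_n\ge\langle c_A,\bar v\rangle$ and $\mathbb E\xi=0$,
$$\Gamma_{n/8}\le\mathbb E\langle c_A-\bar v,\xi\rangle\le2\sigma\cdot\sigma\sqrt{8/n}\le6\sigma^2/\sqrt n .$$
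Lemma 5.2 now gives
$$0<\Gamma_{16}\le90\,\sigma^2\log n/\sqrt n. \tag{6}$$

Choose a random input $x$ and a random set $B\not\ni x$ of size $n/8$. Put
$$\nu=\theta u_x+(1-\theta)u_B,\qquad \mu=\tfrac1{16}u_x+\tfrac{15}{16}u_B.$$
With scores as in Lemma 5.2, let $X=\mathbb Es_\nu(x)-U_n$ and $Z=\mathbb Es_\nu(B)-U_n$.

The task $(\nu,u_{[n]})$ is regular, so (3) gives $Z\ge0$. By (F2), convexity of $F$ and symmetry, $\mathbb EF(\mu)\le U_{16}$. So (2) gives $X+15Z\le16\Gamma_{16}$. Therefore
$$\mathbb EF(\nu)-U_n=\theta X+(1-\theta)Z\le\theta(X+15Z)\le16\Gamma_{16}.$$

On the other hand, using $\phi(x)$ as the prototype shows that
$$\mathbb EF(\nu)\ge1-(1-\theta)\tfrac n{n-1}\sigma^2,$$
while $U_n\le\|\bar v\|\le1-\sigma^2/2$. Combine these bounds with (6), and divide by $\sigma^2>0$:
$$\frac12-(1-\theta)\frac n{n-1}\le\frac{1440\log n}{\sqrt n}.$$
Hence $\theta\le\frac12+O(\log n/\sqrt n)$. ∎

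### Proof of Lemma 6.2

For each $i$, the bits $b(i,j)$ equal 1 exactly on an initial segment $j<k(i)$, and
$$\max(\mu(i),t_0)\le t_{k(i)}\le(1+\eta)\max(\mu(i),t_0).$$
Summing the geometric series gives
$$\Lambda_\mu(x)=k(x)-\sum_i\frac{t_{k(i)}-t_0}\eta .$$
The $i$-th term of the sum lies between $(\mu(i)-t_0)/\eta$ and $(1+\eta)\mu(i)/\eta$. Since $nt_0\le\eta$, the sum is within 1 of $1/\eta$. Consequently
$$-1\le\Lambda_\mu(x)+\frac1\eta-\log_{1+\eta}\frac{\max(\mu(x),t_0)}{t_0}\le2 .$$
The same holds for $\nu$, and the two logarithms differ by at least 4. ∎

### Proof of Lemma 6.3

Let $\beta=\delta/4$ and $k=\lceil\beta^{-1}\log(18t)\rceil$. Let $Q$ be the least power of 4 with $Q\ge64/\delta$, and let $\ell=Qk$.

Let $W\subset\mathbb F_2^\ell$ consist of the $Q^k$ words with exactly one 1 in each of $k$ blocks of length $Q$. Call two distinct words *close* if their supports share at least $\beta k$ positions. By (F1), the fraction of ordered pairs in $W$ that are close is at most $(e/\beta Q)^{\beta k}\le2^{-\beta k}$.

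Let $\mathcal C$ be the kernel of a uniformly random binary matrix with $\frac k2\log Q$ rows. Nonzero words belong to $\mathcal C$ pairwise independently, each with probability $Q^{-k/2}$. Each of the following events fails with probability at most $1/4$.

1. Every nonzero codeword has weight greater than $k/4$. There are at most $(4eQ)^{k/4}$ words of weight at most $k/4$, so the failure probability is at most $(4e/Q)^{k/4}$.
2. $|\mathcal C\cap W|\ge Q^{k/2}/2$. This follows from Chebyshev's inequality.
3. $\mathcal C\cap W$ contains at most $4Q^k2^{-\beta k}$ ordered close pairs. This follows from Markov's inequality.

Fix a code with all three properties. By (F4), $\mathcal C\cap W$ has a subset with no close pair and size at least
$$\big(2Q^{-k/2}+16\cdot2^{-\beta k}\big)^{-1}\ge2^{\beta k}/18\ge t.$$
Choose $T$ inside this subset.

Let $c$ be a nonzero codeword, and let $o_1\ge o_2\ge\cdots$ be the sizes of the overlaps of its support with those of the words of $T$, padded with zeros. Two words of $T$ overlap in fewer than $\beta k<\delta|c|$ positions. By inclusion–exclusion, $o_1+o_2+o_3\le(1+3\delta)|c|$.

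Put $\theta'=\frac12-2\delta\ge\frac13$. The mean overlap under $p$ is at most
$$o_3+\theta'(o_1-o_3)+\theta'(o_2-o_3)\le\theta'(o_1+o_2+o_3).$$
Hence
$$\sum_ap(a)\big(|a+c|-|a|\big)\ge\big(1-(1-4\delta)(1+3\delta)\big)|c|\ge\delta. \qquad∎$$

### Proof of Lemma 6.4

The function
$$\ell+1-|c|=1+\sum_{i=1}^\ell\frac{1+(-1)^{c_i}}2$$
is a nonnegative combination of characters. So is $w$, because $w(0)\ge\sum_{c\ne0}|w(c)|$. The factor $(-1)^{z'}$ makes every character in $\Phi$ nontrivial. Thus $S(g,h)$ is a convex combination of products $\chi(g)\chi(h)$ of nontrivial $\pm1$-valued characters.

This gives the VSA axioms. It also shows that every similarity matrix is a convex combination of binary ones, so binary HDC expresses it. Conversely, the symbols $(0,0,0)$ and $(0,0,1)$ form a copy of binary HDC.

A bundle $(c,z,z')$ maximizes
$$(-1)^{z'}\Big[\ell+1-\sum_ap(a)|a+c|+\lambda(-1)^z\sum_ap(a)w(a+c)\Big].$$
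The last term in the bracket has absolute value at most $\lambda|T|=\delta/3$. So the bracket is positive and $z'=0$. By Lemma 6.3, any $c\ne0$ loses at least $\delta$ in the middle term and regains at most $2\delta/3$ in the last. Hence $c=0$, and the rule for $z$ follows. ∎

### Proof of Theorem 6.1

If $\theta<1/n$ there are no regular tasks, so assume $\theta\ge1/n$. Let $\delta=(\frac12-\theta)/6$.

**The encoding.** We will choose an integer $L$ and a list $\mathcal H$ of maps $[n]\to[L]$. Apply Lemma 6.3 with $t=2LJ$, and index $T$ as $a_{l,\iota,j}$, where $l\in[L]$, $\iota\in\{0,1\}$ and $0\le j<J$. Use the VSA (1) with
$$w(a_{l,\iota,j})=\iota-t_j.$$
It has at most $\ell+2=O(\delta^{-2}\log(2LJ))$ bits per coordinate.

The coordinates are the triples $(h,i,j)$ with $h\in\mathcal H$, $i\in[n]$ and $0\le j<J$. In such a coordinate, input $x$ receives the symbol
$$\big(a_{h(x),\,\mathbb 1\{x=i\},\,j},\,0,\,0\big).$$

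Call $h$ *good* for an empirical distribution $\mu$ if every fiber of $h$ has $\mu$-mass at most $\frac12-2\delta$. Then Lemma 6.4 applies in all coordinates $(h,i,j)$, and the weighted vote there is $\mu(i)-t_j$. So the bits $b(i,j)=\mathbb 1\{z=0\}$ form a threshold pattern for $\mu$. By (1), the total similarity between $\phi(x)$ and the prototype in these $nJ$ coordinates is
$$\frac{2\lambda}{\Phi(0)}\Lambda_\mu(x)+(\text{a term that does not depend on }\mu).$$

Consider a regular task. We have $(1+\eta)^4<1+\gamma$ and $(1+\eta)^4t_0<n^{-2}$. So, with probability tending to 1, the empirical class distributions satisfy the hypothesis of Lemma 6.2 at every input of positive probability, in favor of its Bayes label. Their masses are also at most $\min(\theta+\delta,2\theta)$.

Compare the Bayes label with another label. Since $\Phi(0)\le\ell+2$, each $h$ that is good for both classes gives the Bayes label a lead of at least $2\lambda/(\ell+2)$. Any other $h$ costs at most $2nJ$. It therefore suffices that, for each class, the fraction of maps that are not good is at most
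$$\varepsilon=\frac{\lambda}{5nJ(\ell+2)}.$$

**The case $\theta>1/108$.** Take $L=n$, and let $\mathcal H$ contain only the identity map, which is good. The dimension is $nJ$, and the number of bits is $O(\delta^{-2}\log(nJ))$, as required.

**The case $\theta\le1/108$.** Here $\delta\ge1/13$, so $6/\varepsilon\le C_0nJ^3L^2$ for an absolute constant $C_0\ge1$. Take
$$L=\max\big(300,\ \lceil(C_0nJ^3)^{36\theta}\rceil\big).$$

Round the masses of $\mu$ up to multiples of $1/n$. The resulting vector has total mass at most 2 and entries at most $3\theta$. There are at most $\binom{3n}n\le8^n$ such vectors. Fix one. By (F1), a uniformly random $h$ has a fiber of mass at least $1/3$ with probability at most
$$L\,(6e/L)^{1/(9\theta)}\le L^{1-1/(18\theta)}\le L^{-2-1/(36\theta)}\le\varepsilon/6 .$$
If there is no such fiber, then $h$ is good.

Let $\mathcal H$ consist of $\lceil4n/\varepsilon\rceil$ independent random maps. By (F1) again, the probability that at least an $\varepsilon$ fraction of them have such a fiber is at most $2^{-4n}$. A union bound over the $8^n$ vectors gives one list that works for all $\mu$.

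The dimension $|\mathcal H|nJ$ is polynomial in $n/\gamma$. The number of bits is $O(\log(LJ))=O(\theta\log n+\log J)$, as required. ∎

### Proof of Statement 6.5

For each $j<J$, take a separate copy of $\mathbb R^3$, and put $t=t_j$. Let $\omega=(0,-t,1-t)$ and $\varepsilon=t_0\|\omega\|^2/(2t)\le1/2$. Define
$$a_0=(\sqrt{1-\varepsilon},\sqrt\varepsilon,0),\qquad a_1=(\sqrt{1-\varepsilon},0,\sqrt\varepsilon),$$
and let $a_2$ be the reflection of $a_0$ in $\omega^\perp$. Then
$$\langle a_2-a_0,a_\iota\rangle=t_0(\iota-t)\qquad\text{for }\iota\in\{0,1\}.$$
The symbols are these $3J$ unit vectors and their negatives.

In coordinate $(i,j)$, encode $x$ by the vector $a_{\mathbb 1\{x=i\}}$ of copy $j$. If $\mu(i)<1/2$, then $a_0$ beats $a_1$, all negatives, and all symbols of other copies. So the bundle is $a_0$ or $a_2$. It is $a_2$ if $\mu(i)>t_j$ and $a_0$ if $\mu(i)<t_j$.

The total similarity with $\phi(x)$ is therefore $t_0\Lambda_\mu(x)$ plus a term that does not depend on $\mu$. Lemma 6.2 completes the proof, as in Theorem 6.1. ∎
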